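# The Phase Portrait of the Rayleigh Quotient Flow on the Grassmann Manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

Mahony and Absil's phase portrait of the Rayleigh quotient flow on the sphere is extended to subspaces of any dimension. The matrix $A$ is real symmetric, no initial Ritz value is an eigenvalue of $A$, and multiplicities are otherwise unrestricted. Every solution has a limit at each singular time $T$ and is analytic in $\sqrt{|t-T|}$ there. All continuations are classified, where an eigenvector that has been reached may be either released or frozen (deflated). Freezing as little as possible leads from every such initial subspace to a dominant invariant subspace at an explicit finite time. Freezing as much as possible also leads to an invariant subspace in finite time. For generic initial subspaces with prescribed Ritz values, its eigenvalues are given by a parking rule.

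**Keywords:** Rayleigh quotient flow, Grassmann manifold, Ritz values, deflation, singular differential equation, finite time convergence.

## 1 Introduction

Differential equations have been used to study eigenvalue algorithms since the QR algorithm was linked to the Toda flow (Symes, 1982; Helmke & Moore, 1994). A flow modelled on the Rayleigh quotient iteration was proposed by Chu (1986), who noted that the Rayleigh quotient grows along it at a constant rate. Mahony & Absil (2003) obtained its phase portrait (Theorem 4.5 in their 2001 preprint). A solution reaches an eigenvector in finite time, is continued by choosing an escape direction, and ends at a dominant eigenvector at a known time. They named the Grassmann manifold as the next case to consider.

The subspace flow, modelled on the iteration of Absil *et al.* (2002b), was introduced by Absil *et al.* (2002a; 2008). These two papers are the closest earlier work. They show that the flow deflates in finite time, that is, it converges to a subspace containing an eigenvector. This phenomenon and the linear growth of the Ritz values should be credited to them. To the author's knowledge they neither classify the continuations beyond a singularity nor identify the invariant subspace finally reached. Their full texts were not available during the writing of this paper, and none of their results is assumed below.

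The present paper gives the phase portrait for $p$-dimensional subspaces of $\mathbb R^n$, $1\le p<n$. As on the sphere, the initial Ritz values $\theta_1\le\dots\le\theta_p$ must differ from the eigenvalues $\lambda_1\le\dots\le\lambda_n$ of the symmetric matrix $A$. Repeated eigenvalues, repeated Ritz values and simultaneous collisions are all covered. Solutions are allowed to freeze eigenvectors that they reach, which for $p>1$ is in general unavoidable. The main conclusions of Theorem 4.3 are these.

- All continuations through a singularity are parameterised by explicit linear maps, which generalise escape directions.
- If as little as possible is frozen, the $i$th Ritz value is $\min(\theta_i+2t,\lambda_{n-p+i})$. A dominant invariant subspace is reached at time $\frac12\max_i(\lambda_{n-p+i}-\theta_i)$.
- From a generic subspace with the given Ritz values, an invariant subspace with eigenvalues $\lambda_{k_1},\dots,\lambda_{k_p}$, $k_1<\dots<k_p$, can be reached if and only if $\lambda_{k_i}>\theta_i$ for all $i$.
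- If every eigenvector reached is frozen, then generically $k_i=\min\{k>k_{i-1}:\lambda_k>\theta_i\}$, with $k_0=0$.

On the sphere the flow reduces to independent scalar linear equations. For $p>1$ the Ritz vectors are coupled, and the proofs rest instead on a local analysis of the singularities.

Section 2 rewrites the flow as an equation for Ritz frames. Section 3 matches solutions near a singular time with data at their limits. Section 4 treats two special cases and then the general phase portrait, and Section 5 concludes.

## 2 The Rayleigh Quotient Flow for Subspaces and for Ritz Frames

This section recalls the subspace flow and lifts it to frames in which the projected matrix stays diagonal.

Matrices carry the Frobenius inner product and norm. A *frame* is a matrix $Y\in\mathbb R^{n\times p}$ with $Y^TY=I$. The Ritz values of $\mathcal Y=\mathrm{sp}(Y)$ are the eigenvalues of $Y^TAY$. By Cauchy's interlacing theorem (Parlett, 1998),

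$$\lambda_i\le\theta_i\le\lambda_{n-p+i}.\tag{1}$$

Call $\mathcal Y$ *regular* if none of its Ritz values is an eigenvalue of $A$. The *Rayleigh quotient flow* is

$$\dot Y=(I-YY^T)Z,\qquad AZ-Z(Y^TAY)=Y.\tag{2}$$

Replacing $Y$ by $YQ$, with $Q$ orthogonal, replaces $Z$ by $ZQ$. Hence Eq. 2 defines an analytic vector field on the set of regular subspaces. For $p=1$ it is the flow of Mahony & Absil (2003).

Put $\Theta_0=\mathrm{diag}(\theta_1,\dots,\theta_p)$, $\Theta(t)=\Theta_0+2tI$ and

$$M(\Theta)=\{Y: Y^TY=I,\ Y^TAY=\Theta\}.$$

A time $t$ is *singular* if $\Theta(t)$ and $A$ share an eigenvalue. At all other times consider, on the whole of $\mathbb R^{n\times p}$,

$$\dot Y=Z-YZ^TY,\qquad AZ-Z\Theta(t)=Y.\tag{3}$$

The expression $Z-YZ^TY$ is familiar from the canonical metric on the Stiefel manifold (Edelman *et al.*, 1998). A solution of Eq. 3 with $Y(t)\in M(\Theta(t))$ is termed a *frame solution*.

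**Lemma 2.1 (frame solutions)** *On an interval without singular times, Eq. 3 carries the sets $M(\Theta(t))$ bijectively and analytically onto one another. The spans of frame solutions solve Eq. 2, and every solution of Eq. 2 arises in this way for a suitable $\Theta_0$. The frame solution is unique up to a constant orthogonal right factor commuting with $\Theta_0$.*

**Proof** Define the *defects* $G=Y^TY-I$ and $D=Y^TAY-\Theta(t)$, and put $N=Y^TZ$. Eq. 3 gives

$$Y^T\dot Y=N-(I+G)N^T,\qquad Y^TA\dot Y=I+G+N\Theta-(\Theta+D)N^T.$$

Adding transposes,

$$\dot G=-NG-GN^T,\qquad \dot D=2G-ND-DN^T.\tag{4}$$

Thus defects that vanish once vanish always, and compactness of the set of frames gives existence on the whole interval. On $M(\Theta(t))$ the right sides of Eqn's 2 and 3 differ by $Y(N-N^T)$, which does not move the span. The remaining claims follow from uniqueness for ordinary differential equations. △

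For any frame $Y$ and any $X\in\mathbb R^{n\times p}$, with $B=Y^TX$, one has $X-YX^TY=(I-YY^T)X+Y(B-B^T)$. Therefore

$$\langle X,X-YX^TY\rangle=|(I-YY^T)X|^2+\tfrac12|B-B^T|^2\ \ge\ \tfrac12|X-YX^TY|^2.\tag{5}$$

## 3 Connections between Solutions and their Singular Limits

This section shows that a frame solution on one side of a singular time is determined by its limit and one further linear map, and identifies the pairs that occur.

Fix a time $T$ and write $\Theta_*=\Theta(T)$. For real $\lambda$, let $E_\lambda$ and $F_\lambda$ be the orthogonal projectors onto $\mathcal V_\lambda=\ker(A-\lambda I)$ and $\ker(\Theta_*-\lambda I)$, with ranks $m_\lambda$ and $q_\lambda$. Put

$$g_\lambda=\#\{k:\lambda_k>\lambda\}-\#\{i:\theta_i+2T>\lambda\},\qquad \Pi X=\sum_\lambda E_\lambda XF_\lambda .$$

The map $\Pi$ is the orthogonal projector onto $\{X:AX=X\Theta_*\}$. For $Y\in M(\Theta_*)$ with span $\mathcal Y$, define

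$$\mathcal Y_\lambda=\mathrm{sp}(YF_\lambda),\qquad \mathcal C_\lambda=\mathcal Y\cap\mathcal V_\lambda\subseteq\mathcal Y_\lambda,\qquad \mathcal C=\bigoplus_\lambda\mathcal C_\lambda,$$

$$\mathcal W_\lambda=\{w:\ w\perp\mathcal V_\lambda+\mathcal Y_\lambda,\ \ (A-\lambda I)w\perp\mathcal Y\}.$$

**Definition 3.1 (split frames and directions)** The frame $Y$ is *split* if $\mathcal Y_\lambda\ominus\mathcal C_\lambda$ is orthogonal to $\mathcal V_\lambda$ for every $\lambda$. Its *type* is the family $c$ of dimensions $c_\lambda=\dim\mathcal C_\lambda$. Put

$$\delta(c)=\sum_\lambda(m_\lambda-c_\lambda)(q_\lambda-c_\lambda).$$

The type is *full* if $\delta(c)=0$, that is, if $c_\lambda=\min(m_\lambda,q_\lambda)$ for all $\lambda$.

For $\sigma=\pm1$, a *$\sigma$-direction* at a split frame is a matrix $K\in\mathbb R^{n\times n}$ that vanishes on $\mathcal C^\perp$ and satisfies

$$Ku\in\mathcal W_\lambda,\qquad (Ku)^T(A-\lambda I)Ku=\sigma|u|^2\tag{6}$$

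for all $\lambda$ and $u\in\mathcal C_\lambda$. Let $\Sigma_c$ be the set of split frames of type $c$. Let $\mathcal K_c^\sigma$ be the set of pairs $(Y,K)$ with $Y\in\Sigma_c$ and $K$ a $\sigma$-direction at $Y$.

Let $\mathcal O$ be the group of pairs $(U,Q)$ of orthogonal matrices commuting with $A$ and $\Theta_*$ respectively. It acts by $Y\mapsto UYQ^T$ and preserves Eq. 3. In suitable orthonormal eigenbases of $A$ and $\Theta_*$, a split frame has the form

$$Y=\begin{pmatrix}I&0\\0&y\end{pmatrix},\qquad A=\begin{pmatrix}\Lambda&0\\0&A_2\end{pmatrix},\qquad \Theta_*=\begin{pmatrix}\Lambda&0\\0&\Theta_2\end{pmatrix},\qquad \Pi y=0.\tag{7}$$

The leading block corresponds to $\mathcal C$. The projector $\Pi$ acts separately on the four blocks, and the same letter is used for each of these actions.

**Lemma 3.2 (inertia and dimension)** *Put $d=p(n-p-1)$.*

*i) At a split frame, $\mathcal W_\lambda\perp\mathcal C$ and $\dim\mathcal W_\lambda=n-p-m_\lambda-q_\lambda+2c_\lambda$. The form $w^T(A-\lambda I)w$ is nondegenerate on $\mathcal W_\lambda$, with positive index $g_\lambda-q_\lambda+c_\lambda$.*

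*ii) The sets $\Sigma_c$ and $\mathcal K^\sigma_c$ are analytic manifolds, possibly empty. The projection $\mathcal K_c^\sigma\to\Sigma_c$ is a submersion, and $\dim\mathcal K_c^\sigma=d-\delta(c)$. If $T$ is not singular, then $M(\Theta_*)=\Sigma_0$ is empty or has dimension $d$.*

**Proof** i) Let $w\in\mathcal W_\lambda$. Then $w\perp\mathcal C_\lambda$ by definition. For $u\in\mathcal C_\mu$ one has $0=u^T(A-\lambda I)w=(\mu-\lambda)u^Tw$, so $w\perp\mathcal C$.

The form is nondegenerate on $\mathbb R^n/\mathcal V_\lambda$. Let $\mathcal U$ be the image of $\mathcal Y$ in this quotient and $\mathcal U^\circ$ its orthogonal space for the form. Their common radical $\mathcal U_0$ is the image of $\mathcal Y_\lambda$, of dimension $q_\lambda-c_\lambda$. The quotient is therefore isometric to the orthogonal sum of $\mathcal U/\mathcal U_0$, $\mathcal U^\circ/\mathcal U_0$ and $q_\lambda-c_\lambda$ hyperbolic planes. The first summand carries the nonsingular part of $\Theta_*-\lambda I$, and the second is isometric to $\mathcal W_\lambda$. Counting dimensions and positive indices gives i).

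ii) The set $\Sigma_0$ is defined by $Y^TY=I$, $Y^TAY=\Theta_*$ and $\Pi Y=0$. A linear relation among the differentials of these equations reads

$$YS_1+AYS_2+X=0,\qquad S_1=S_1^T,\quad S_2=S_2^T,\quad AX=X\Theta_*.$$

Put $\eta=X-YX^TY$ and $B=Y^TX$. Both $Y^T\eta=B-B^T$ and $Y^TA\eta=B\Theta_*-\Theta_*B^T$ are skew. Pairing the relation with $\eta$ thus gives $\langle X,\eta\rangle=0$, and by Eq. 5 the columns of $X$ lie in $\mathcal Y$. Each also lies in an eigenspace of $A$, and $c=0$, so $X=0$.

Now $AYS_2Y^T=-YS_1Y^T$ is symmetric. Hence $YS_2Y^T$ commutes with $A$, and its range is an invariant subspace of $\mathcal Y$. This forces $S_2=0$ and then $S_1=0$. Thus $\Sigma_0$ is a manifold of dimension $np-p(p+1)-\sum m_\lambda q_\lambda=d-\delta(0)$.

For general $c$, the map $Y\mapsto\Pi Y$ sends $\Sigma_c$ equivariantly to a single $\mathcal O$-orbit. This orbit consists of the direct sums of partial isometries $\ker(\Theta_*-\lambda I)\to\mathcal V_\lambda$ of ranks $c_\lambda$, and has dimension

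$$\sum_\lambda c_\lambda\left(m_\lambda+q_\lambda-2c_\lambda+\tfrac12(c_\lambda-1)\right).$$

By Eq. 7 the fibre is the set $\Sigma_0$ of the pair $(A_2,\Theta_2)$, of dimension $(p-\sum c_\lambda)(n-p-1)-\delta(c)$. Local sections of the group action make $\Sigma_c$ an embedded analytic bundle over the orbit.

Finally, $\mathcal K^\sigma_c$ is cut out of the vector bundle $\bigoplus\mathrm{Hom}(\mathcal C_\lambda,\mathcal W_\lambda)$ by the quadratic equations in Eq. 6. These are independent along each fibre, as one sees by varying $K|_{\mathcal C_\lambda}$ in the directions $K|_{\mathcal C_\lambda}S$ with $S$ symmetric. The projection is therefore a submersion, with fibres of dimension $\sum c_\lambda(\dim\mathcal W_\lambda-\frac12(c_\lambda+1))$. By i), the three dimensions add up to $d-\delta(c)$. △

Now let $T$ be singular and fix a side $\sigma=\pm1$. Substitute $t=T+\sigma\varepsilon^2/2$, so that $\Theta(t)=\Theta_*+\sigma\varepsilon^2I$. The operator $Z\mapsto AZ-Z\Theta(t)$ equals $-\sigma\varepsilon^2$ on the range of $\Pi$, and it remains invertible on $\ker\Pi$ at $\varepsilon=0$. Hence

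$$\tilde Z:=-\sigma\varepsilon^2Z=\Pi Y+O(\varepsilon^2)$$

is analytic in $(\varepsilon^2,Y)$. With a prime for $d/d\varepsilon$, Eq. 3 becomes

$$\varepsilon Y'=-\tilde Z+Y\tilde Z^TY=-V(Y)+O(\varepsilon^2),\qquad V(Y)=\Pi Y-Y(\Pi Y)^TY.\tag{8}$$

The next proof follows Łojasiewicz's method for perturbed gradient systems (cf. Huang & Takáč, 2001). The required gradient inequality is proved directly.

**Lemma 3.3 (existence of limits)** *Every frame solution on one side of $T$ satisfies $Y=Y_*+O(\varepsilon^\alpha)$ for some split frame $Y_*$ and some $\alpha>0$.*

**Proof** Put $X=\Pi Y$, $B=Y^TX$, $S=X^TX$ and $f=\mathrm{tr}\,S$. Then $0\le S\le I$, and $S=\sum F_\lambda BF_\lambda$ is the block diagonal part of $B$. Hence

$$\mathrm{tr}(S-S^2)=|(I-YY^T)X|^2+|B-S|^2.$$

From $AX=X\Theta_*$ one obtains $B\Theta_*-\Theta(t)B=Y^TA(I-YY^T)X$. For small $\varepsilon\ge0$, the off-diagonal blocks of this identity bound $|B-S|$ by a constant multiple of $|(I-YY^T)X|\le|V|$. Writing $C$ for positive constants,

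$$\mathrm{dist}(f,\mathbb Z)\le2\,\mathrm{tr}(S-S^2)\le C|V|^2.\tag{9}$$

Let $\tau=-\log\varepsilon$. Eqn's 5 and 8 give $df/d\tau\ge|V|^2-Ce^{-2\tau}$. Since $f$ is bounded, it has a limit $f_\infty$, and $h(\tau)=\int_\tau^\infty|V|^2$ is finite. By Eq. 9, $f_\infty$ is an integer, and for large $\tau$

$$h\le f_\infty-f+Ce^{-2\tau}\le-C\,\frac{dh}{d\tau}+Ce^{-2\tau}.$$

Thus $h=O(e^{-2\alpha\tau})$ for some $\alpha\in(0,1)$. The Cauchy–Schwarz inequality on unit intervals gives $\int_\tau^\infty|V|=O(e^{-\alpha\tau})$. So $Y=Y_*+O(\varepsilon^\alpha)$, with $Y_*\in M(\Theta_*)$ and $V(Y_*)=0$. By Eq. 9 at $\varepsilon=0$, each $F_\lambda Y_*^TE_\lambda Y_*F_\lambda$ is a projector. This says that $Y_*$ is split. △

At any split frame $Y_*$, Eq. 7 shows that $V(Y_*)=0$. Let $L$ be the derivative of $-V$ at $Y_*$, and let

$$JX=(Y_*^TX+X^TY_*,\ Y_*^TAX+X^TAY_*)$$

be the derivative of the defects.

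**Lemma 3.4 (linearisation)** *There is an $L$-invariant splitting $\mathbb R^{n\times p}=\mathcal E_-\oplus\mathcal E_1\oplus\mathcal E_2$ such that $L=jI$ on $\mathcal E_j$, $j=1,2$, and the spectrum of $L$ on $\mathcal E_-$ lies in $(-\infty,0]$. In the blocks of Eq. 7,*

$$\mathcal E_1=\{X:X_{11}=0,\ X_{22}=0,\ \Pi X=0\},\qquad \mathcal E_2=\{\mathrm{diag}(a,0):\Pi a\text{ is symmetric}\}.$$

*The map $J$ takes $\mathcal E_2$ bijectively onto the pairs $(G,D)$ of symmetric matrices that vanish outside the leading block and whose entries satisfy $D_{ij}=\Lambda_{ii}G_{ij}$ whenever $\Lambda_{ii}=\Lambda_{jj}$.*

**Proof** Differentiation gives

$$LX=\begin{pmatrix}2X_{11}-\Pi X_{11}+(\Pi X_{11})^T& X_{12}-\Pi X_{12}+(\Pi X_{21})^Ty\\ X_{21}-\Pi X_{21}+y(\Pi X_{12})^T&-\Pi X_{22}+y(\Pi X_{22})^Ty\end{pmatrix}.$$

On the leading block, $L$ is zero on the skew matrices commuting with $\Lambda$ and equals $2$ on their orthogonal complement $\mathcal E_2$.

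Since $\Pi y=0$, the projector $\Pi$ annihilates $(\Pi X_{21})^Ty$ and $y(\Pi X_{12})^T$. On the off-diagonal blocks $L$ is therefore a projection onto $\mathcal E_1$.

On the last block $L=-H\Pi$, where $H\eta=\eta-y\eta^Ty$ is self-adjoint and, by Eq. 5, positive semidefinite. The spectrum there is that of $-\Pi H\Pi\le0$.

For the last claim, $J\,\mathrm{diag}(a,0)=(G,D)$ means $a_{ij}+a_{ji}=G_{ij}$ and $\Lambda_{ii}a_{ij}+\Lambda_{jj}a_{ji}=D_{ij}$. These equations are uniquely solvable if $\Lambda_{ii}\ne\Lambda_{jj}$. Otherwise $a_{ij}=a_{ji}$ on $\mathcal E_2$, and they are uniquely solvable exactly under the stated condition. △

**Proposition 3.5 (classification of local solutions)** *Every frame solution on the side $\sigma$ of $T$ is analytic in $\varepsilon$ at $0$, and*

$$Y=Y_*+\varepsilon(K-K^T)Y_*+O(\varepsilon^2)\tag{10}$$

*for a unique pair $(Y_*,K)\in\bigcup_c\mathcal K^\sigma_c$. Every such pair belongs to exactly one frame solution. The value of that solution at a fixed time depends analytically on the pair in $\mathcal K_c^\sigma$.*

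**Proof** The following consequence of Lemma 3.4 is used repeatedly.

(∗) Let $\beta>0$, $\beta\ne1,2$. If $\Delta\to0$ and $\varepsilon\Delta'=L\Delta+O(\varepsilon^\beta)$, then $\Delta=\varepsilon\Delta_1+\varepsilon^2\Delta_2+O(\varepsilon^\beta)$ with constant $\Delta_j\in\mathcal E_j$, where $\Delta_j=0$ for $j>\beta$.

To see this, apply variation of constants. Integrate from $0$ on $\mathcal E_-$ and on the $\mathcal E_j$ with $j<\beta$, and from a fixed $\varepsilon_0>0$ on the others. No nonzero homogeneous solution in $\mathcal E_-$ tends to zero.

*The first order term.* For $\Delta=Y-Y_*$ one has $\varepsilon\Delta'=L\Delta+O(|\Delta|^2+\varepsilon^2)$. Starting from Lemma 3.3, finitely many applications of (∗) give $\Delta=\varepsilon X+O(\varepsilon^{3/2})$ with $X\in\mathcal E_1$. Since the defects vanish, $JX=0$, that is,

$$X_{12}=-X_{21}^Ty,\qquad y^T(A_2X_{21}-X_{21}\Lambda)=0.$$

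Let $K$ be the $n\times n$ matrix with lower left block $X_{21}$ and all other blocks zero. The two conditions $X\in\mathcal E_1$ and $JX=0$ are equivalent to $X=(K-K^T)Y_*$ with $K\mathcal C_\lambda\subseteq\mathcal W_\lambda$ for all $\lambda$.

Let $u=Y_*\xi\in\mathcal C_\lambda$. As $(A-\lambda I)u=0$, the defects of any curve $Y_*+\varepsilon X+o(\varepsilon)$ satisfy

$$\xi^T(D-\lambda G)\xi=\varepsilon^2\left((Ku)^T(A-\lambda I)Ku-\sigma|u|^2\right)+o(\varepsilon^2).\tag{11}$$

Hence $K$ is a $\sigma$-direction.

*Uniqueness.* Let $\Delta$ now be the difference of two frame solutions with the same pair. Then $\Delta=O(\varepsilon^{3/2})$ and $\varepsilon\Delta'=(L+O(\varepsilon))\Delta$. By (∗), $\Delta=\varepsilon^2\Delta_2+O(\varepsilon^{5/2})$ with $\Delta_2\in\mathcal E_2$. Subtracting the defects gives $J\Delta_2=0$, so $\Delta_2=0$.

Further applications of (∗) give $\Delta=O(\varepsilon^\beta)$ for every $\beta$. But $|\varepsilon\Delta'|\le C|\Delta|$ implies $|\Delta(\varepsilon_0)|\le(\varepsilon_0/\varepsilon)^C|\Delta(\varepsilon)|$ for $\varepsilon<\varepsilon_0$. Thus $\Delta=0$.

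*The second order term.* Let $(Y_*,K)\in\mathcal K_c^\sigma$ be given, put $X=(K-K^T)Y_*$, and consider $\hat Y=Y_*+\varepsilon X+\varepsilon^2\Xi$. Since $LX=X$ and $JX=0$, the residual of $\hat Y$ in Eq. 8 (left side minus right side) is $\varepsilon^2\rho+O(\varepsilon^3)$, and its defects are $\varepsilon^2(G_2,D_2)+O(\varepsilon^3)$. Up to terms independent of $\Xi$,

$$\rho=(2I-L)\Xi+\cdots,\qquad (G_2,D_2)=J\Xi+\cdots.$$

Choose $\Xi$ so that $\rho\in\mathcal E_2$. For any curve with residual $R$, the computation of Eq. 4 gives, with $\tilde N=Y^T\tilde Z$,

$$\begin{aligned}\varepsilon G'&=\tilde NG+G\tilde N^T+Y^TR+R^TY,\\ \varepsilon D'&=2\sigma\varepsilon^2G+\tilde ND+D\tilde N^T+Y^TAR+R^TAY.\end{aligned}\tag{12}$$

At $\varepsilon=0$ the matrix $\tilde N$ equals $S=\mathrm{diag}(I,0)$. The terms of order $\varepsilon^2$ give

$$(2G_2-SG_2-G_2S,\ \ 2D_2-SD_2-D_2S)=J\rho.$$

The left side vanishes in the leading blocks and the right side vanishes outside them. So both sides are zero. Consequently $\rho=0$, and $G_2,D_2$ vanish outside the leading block.

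By Eqn's 6 and 11 and Lemma 3.4, $(G_2,D_2)\in J\mathcal E_2$. Adding a suitable element of $\mathcal E_2$ to $\Xi$ therefore makes $G_2=D_2=0$ and keeps $\rho=0$. The resulting $\Xi$ solves a consistent linear system whose coefficients are polynomial in $(Y_*,K)$. Its linear part $\Xi\mapsto((2I-L)\Xi,J\Xi)$ is injective, so $\Xi$ is analytic on $\mathcal K_c^\sigma$.

*Existence.* Substituting $Y=\hat Y+\varepsilon^2\zeta$ in Eq. 8 gives an equation of the classical Briot–Bouquet type,

$$\varepsilon\zeta'=(L-2I)\zeta+\varepsilon\,\Phi(\varepsilon,\zeta),$$

where $\Phi$ is analytic in $\varepsilon$, $\zeta$ and the pair. It is solved by any fixed point of

$$\zeta(\varepsilon)=\varepsilon\int_0^1s^{2I-L}\,\Phi(s\varepsilon,\zeta(s\varepsilon))\,ds.$$

The spectrum of $2I-L$ is nonnegative. Hence $\|s^{2I-L}\|\le Cs^{-1/2}$ on a small complex neighbourhood of the pair, taken in analytic coordinates on $\mathcal K^\sigma_c$. For a small disc in $\varepsilon$, the right side is then a contraction of the unit ball of bounded holomorphic functions of $\varepsilon$ and the pair. Its fixed point is real for real arguments.

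The defects of the resulting $Y$ are analytic and $O(\varepsilon^3)$. Suppose their lowest nonzero coefficient were $(G_j,D_j)$, with $j\ge3$. Eq. 12 with $R=0$ would give $jG_j=SG_j+G_jS$ and $jD_j=SD_j+D_jS$, which force $G_j=D_j=0$. So $Y$ is a frame solution.

Lemma 2.1 extends the analytic dependence to any fixed time. By uniqueness, every frame solution is one of those just constructed. △

**Corollary 3.6 (size of the strata)** *Let $t$ lie in the interval of nonsingular times adjacent to $T$ on the side $\sigma$. Then $M(\Theta(t))$ is the disjoint union of the images of injective analytic maps $\Psi^\sigma_c:\mathcal K^\sigma_c\to M(\Theta(t))$. The set of frames whose limit at $T$ has type $c$ is empty or has Hausdorff dimension $d-\delta(c)$. In particular, almost every frame has a limit of full type.*

**Proof** Let $\Psi^\sigma_c$ evaluate the solution of Proposition 3.5 at $t$. An injective analytic map is locally Lipschitz, and by the constant rank theorem it is an immersion where its rank is maximal. Lemma 3.2 now gives the dimensions. △

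## 4 Phase Portrait of the Subspace Flow

Subsection 4.1 shows what changes between $p=1$ and $p=2$. Subsection 4.2 assembles the local results into the phase portrait.

### 4.1 Cases $p=1$ and $p=2$

For $p=1$, with $\theta(t)=\theta_1+2t$, differentiation shows that the solutions are

$$x(t)\ \propto\ \sum_\mu|\mu-\theta(t)|^{-1/2}E_\mu w,$$

where $w$ is constant and terms with $E_\mu w=0$ are omitted. The solution runs to an eigenvector for the next eigenvalue $\mu$ with $E_\mu w\ne0$. At a unit vector $v\in\mathcal V_\lambda$ one has $\mathcal W_\lambda=\mathcal V_\lambda^\perp$. The solution leaving $v$ with direction $K$ corresponds to $w=v+\sum_\mu|\mu-\lambda|^{1/2}E_\mu Kv$. This is the itinerary found by Mahony & Absil (2003). An eigenvalue is skipped only if it is absent from the smallest invariant subspace containing the data.

That criterion fails for $p=2$. Let $A=\mathrm{diag}(0,1,2,3)$. Take unit vectors $y_1\in\mathrm{sp}(e_1,e_3)$ and $y_2\in\mathrm{sp}(e_2,e_4)$ with Rayleigh quotients $3/4$ and $9/4$. No proper invariant subspace contains both. Eq. 3 nevertheless decouples into two planar flows, and the first Ritz value crosses the eigenvalue $1$ at $t=1/8$ without $e_2$ being reached.

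The second Ritz vector reaches $e_4$ at $t=3/8$. By Eq. 1 its Ritz value can grow no further, so it must be frozen if the motion is to go on. The first then reaches $e_3$ at $t=5/8$. In contrast, Theorem 4.3 shows that a generic plane with the same Ritz values ends at $\mathrm{sp}(e_2,e_4)$ when every eigenvector reached is frozen. The genericity assumption in part v) of that theorem therefore cannot be dropped.

### 4.2 General case

**Definition 4.1 (complete solution)** A *complete solution* is a continuous curve $\mathcal Y(t)$, $0\le t\le t_*$, of $p$-dimensional subspaces, with *critical times* $t_1,\dots,t_r$ and invariant subspaces $\mathcal L_j$ such that

$$0=t_0<t_1<\dots<t_r=t_*,\qquad 0=\mathcal L_0\subseteq\dots\subseteq\mathcal L_r=\mathcal Y(t_*).$$

On each interval $(t_j,t_{j+1})$ it is required that $\mathcal Y(t)=\mathcal L_j\oplus\mathcal X(t)$. Here $\mathcal X(t)\ne0$ solves Eq. 2 for the restriction of $A$ to $\mathcal L_j^\perp$, and $t_{j+1}$ is its next singular time. The subspace $\mathcal L_j$ is *frozen* and $\mathcal X(t)$ is *active*.

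The curve determines $\mathcal L_j$, which is the span of the eigenvectors in $\mathcal Y(t)$ for $t_j<t<t_{j+1}$.

At a critical time $T=t_j$, the notation of Section 3 refers to the restriction of $A$ to $\mathcal L_{j-1}^\perp$ and to the limit $\mathcal X(T^-)$. This limit exists and is split by Lemma 3.3. An *escape direction* is a family of linear maps $K_\lambda:\mathcal C_\lambda\to\mathcal W_\lambda$ such that

$$(K_\lambda u)^T(A-\lambda I)K_\lambda u=|u|^2\qquad\text{for }u\in\mathcal C_\lambda\ominus\ker K_\lambda .$$

**Lemma 4.2 (continued solutions)** *The continuations at a critical time $t_j$ are in bijection with the escape directions. The newly frozen subspace is $\bigoplus_\lambda\ker K_\lambda$, and the solution stops if no active part remains. The dimensions $b_\lambda=\dim\ker K_\lambda$ that occur are exactly those with*

$$\max(0,q_\lambda-g_\lambda)\le b_\lambda\le c_\lambda\quad\text{for all }\lambda.\tag{13}$$

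*The zero escape direction is always available.*

**Proof** By continuity, $\mathcal B=\mathcal L_j\ominus\mathcal L_{j-1}$ is an invariant subspace of $\mathcal X(T^-)$. So $\mathcal B=\bigoplus\mathcal B_\lambda$ with $\mathcal B_\lambda\subseteq\mathcal C_\lambda$, and the active part restarts from $\mathcal X(T^-)\ominus\mathcal B$. This subspace is split for the restriction of $A$ to $\mathcal L_j^\perp$, with $\mathcal C_\lambda\ominus\mathcal B_\lambda$ in place of $\mathcal C_\lambda$. The spaces $\mathcal W_\lambda$ are unchanged, because they are orthogonal to $\mathcal C$.

Fix a Ritz frame $Y_*$ of this subspace. By Lemmas 2.1 and 3.3, each solution leaving the subspace is spanned by exactly one frame solution with limit $Y_*$. By Proposition 3.5 these correspond bijectively to the $(+1)$-directions at $Y_*$. Extended by zero on $\mathcal B$, these are the escape directions with $\ker K_\lambda=\mathcal B_\lambda$.

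Such a direction exists if and only if each $c_\lambda-b_\lambda$ is at most the positive index of $\mathcal W_\lambda$. Lemma 3.2 turns this condition into Eq. 13. △

An *assignment* is an injective map $\pi:\{1,\dots,p\}\to\{1,\dots,n\}$ with $\lambda_{\pi(i)}>\theta_i$ for all $i$. A complete solution *follows* $\pi$ if its Ritz values and final time are

$$\min(\theta_i+2t,\lambda_{\pi(i)}),\quad i=1,\dots,p,\qquad\quad t_*=\tfrac12\max_i(\lambda_{\pi(i)}-\theta_i).\tag{14}$$

The *parking assignment* $\pi_0$ is defined for $i=p,p-1,\dots,1$ in turn: $\pi_0(i)$ is the least unused index $k$ with $\lambda_k>\theta_i$. For a regular subspace it exists, since Eq. 1 provides at least $p-i+1$ indices with $\lambda_k>\theta_i$. This is the parking procedure of Konheim & Weiss (1966), with Ritz values as cars and eigenvalues as spaces.

A subset of a manifold is termed *generic* if it contains an open set whose complement has measure zero.

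**Theorem 4.3 (phase portrait)** *Let $A$ be a real symmetric $n\times n$ matrix, let $1\le p<n$, and suppose that none of $\theta_1\le\dots\le\theta_p$ is an eigenvalue of $A$. Consider complete solutions starting at $\mathrm{sp}(Y_0)$, where $Y_0\in M(\Theta_0)$.*

*For every $Y_0$:*

*i) Any successive choice of escape directions ends after finitely many steps in a complete solution, and every complete solution arises from exactly one such choice. It follows some assignment. On each side of a critical time $T$ it is analytic in $\sqrt{|t-T|}$.*

*ii) If all the maps $K_\lambda$ are chosen with the largest possible rank, the solution follows $\pi(i)=n-p+i$. It ends at time $\frac12\max_i(\lambda_{n-p+i}-\theta_i)$ at an invariant subspace belonging to the $p$ largest eigenvalues.*

*iii) On $[t_j,t_{j+1}]$ the solution lies in the smallest invariant subspace $\mathcal S_j$ containing $\mathcal Y(t_j)$ and, if $j\ge1$, the ranges of the maps $K_\lambda$ chosen at $t_j$.*

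*For all $Y_0$ in a generic subset of $M(\Theta_0)$:*

*iv) Every assignment is followed by some complete solution whose limits $\mathcal X(t_j^-)$ all have full type. In particular, for $k_1<\dots<k_p$, some complete solution ends at an invariant subspace with eigenvalues $\lambda_{k_1},\dots,\lambda_{k_p}$ if and only if $\lambda_{k_i}>\theta_i$ for all $i$.*

*v) The* deflating solution*, whose escape directions are all zero, follows $\pi_0$. It ends at an invariant subspace with eigenvalues $\lambda_{k_1},\dots,\lambda_{k_p}$, where*

$$k_0=0,\qquad k_i=\min\{k>k_{i-1}:\lambda_k>\theta_i\}.\tag{15}$$

**Proof** *Part i).* The Ritz values of $\mathcal Y(t)$ are the eigenvalues of $A$ on $\mathcal L_j$ together with the active Ritz values. The latter are among the numbers $\theta_i+2t$. All critical times therefore lie in the finite set $\mathcal T$ of positive numbers of the form $(\lambda_k-\theta_i)/2$. As long as an active part remains, Eq. 1 forces a further critical time. So the process ends, and Lemma 4.2 gives the bijection.

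When $b_\lambda$ dimensions are frozen, $b_\lambda$ active Ritz values stop at $\lambda$. Giving them unused indices $k$ with $\lambda_k=\lambda$ defines an assignment satisfying Eq. 14. Analyticity follows from Proposition 3.5.

*Part ii).* Put $\mu_i=\lambda_{n-p+i}$ and $\vartheta_i(t)=\min(\theta_i+2t,\mu_i)$. These numbers are nondecreasing in $i$, and $\theta_i<\mu_i$ by Eq. 1. Suppose that the Ritz values are the $\vartheta_i(t)$ up to a time $T\in\mathcal T$. Let $\lambda$ be an active Ritz value at $T$. By Eq. 13, exactly $\min(q_\lambda,g_\lambda)$ active Ritz values move beyond $\lambda$. This is also true if $T$ is not critical, since then $c_\lambda=0$ and Lemma 3.2 gives $q_\lambda\le g_\lambda$.

The indices with $\vartheta_i(T)=\lambda$ form an interval. Let $\ell\ge q_\lambda$ be its number of elements and $i_1$ its largest element. Frozen eigenvalues cancel in the definition of $g_\lambda$, so

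$$g_\lambda=\#\{k\le n:\lambda_k>\lambda\}-(p-i_1),$$

where now all eigenvalues of $A$ are counted. Thus $\mu_i>\lambda$ if and only if $i>i_1-g_\lambda$. This holds for exactly $\min(\ell,g_\lambda)$ indices of the interval, and all of them are active. Hence $\min(\ell,g_\lambda)\le q_\lambda\le\ell$, which gives $\min(\ell,g_\lambda)=\min(q_\lambda,g_\lambda)$. The Ritz values therefore agree with the $\vartheta_i(t)$ up to the next element of $\mathcal T$, and ii) follows by induction.

*Part iii).* The reflection equal to $I$ on $\mathcal S_j$ and to $-I$ on $\mathcal S_j^\perp$ commutes with $A$ and fixes $\mathcal L_j$. It also fixes the initial frame if $j=0$, and the first two terms of Eq. 10 if $j\ge1$. By uniqueness it fixes the frame solution.

*Part iv).* Two facts about a smooth map between manifolds are needed.

(a) If the map is a submersion almost everywhere, preimages of generic sets are generic.

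(b) If its image has full measure, images of generic sets are generic.

Near a regular point the map is a coordinate projection, so both facts follow from Fubini's theorem. For (b), Sard's theorem is used first to discard the critical points. An injective analytic map between manifolds of equal dimension satisfies the hypothesis of (a), since its Jacobian vanishes identically on no component.

There are finitely many assignments, so it suffices to treat one. Call a frame *good* if some complete solution from it follows $\pi$ with all limits of full type. That good frames are generic is proved by induction on $\#\mathcal T$, for all $A$, $p$, $\Theta_0$ and $\pi$ at once.

Let $T=\min\mathcal T$ and let $c$ be the full type at $T$. Put

$$b_\lambda=\#\{i:\theta_i+2T=\lambda=\lambda_{\pi(i)}\}\le c_\lambda .$$

Since $\lambda_{\pi(i)}\ge\theta_i+2T$ for all $i$, the other $q_\lambda-b_\lambda$ Ritz values at $\lambda$ are assigned to eigenvalues above $\lambda$. So are all Ritz values above $\lambda$. As $\pi$ is injective,

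$$q_\lambda-b_\lambda\le g_\lambda.\tag{16}$$

If $\sum b_\lambda=p$, every frame in the image of $\Psi_c^-$ is good, and this image is generic by Corollary 3.6 and (b). This case includes the start of the induction.

Otherwise fix an invariant subspace containing $b_\lambda$ dimensions of each $\mathcal V_\lambda$. Restrict $A$ to its orthogonal complement, and delete from $\Theta(t)$ the entries counted by the $b_\lambda$. Bars denote the objects of this reduced problem, whose full type at $T$ is $c-b$. Take $s>T$ smaller than the next element of $\mathcal T$. Then $\pi$ induces an assignment for the reduced problem started at time $s$. By induction its good frames are generic in $\bar M(\bar\Theta(s))$.

Consider the chain of maps

$$\bar M(\bar\Theta(s))\xleftarrow{\ \bar\Psi^+_{c-b}\ }\bar{\mathcal K}^+_{c-b}\longrightarrow\bar\Sigma_{c-b}\longleftarrow\mathcal O\times\bar\Sigma_{c-b}\xrightarrow{\ \Gamma\ }\Sigma_c\longleftarrow\mathcal K_c^-\xrightarrow{\ \Psi^-_c\ }M(\Theta_0).$$

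Unlabelled arrows are projections. The map $\Gamma$ is $(U,Q,\bar Y)\mapsto U\,\mathrm{diag}(I,\bar Y)\,Q^T$, in eigenbases that list the deleted directions first.

The three left arrows satisfy (a), by Lemma 3.2 and Corollary 3.6. The three right arrows satisfy (b): the first is onto by Eqn's 13 and 16, the second is onto by Eq. 7, and the third has an image of full measure by Corollary 3.6.

Carrying the good frames from left to right thus produces a generic subset of $M(\Theta_0)$. A frame in this subset has a limit of full type at $T$. Up to a symmetry in $\mathcal O$, the limit admits a continuation that freezes $b_\lambda$ dimensions at each $\lambda$ and passes through a good frame of the reduced problem. The frame is therefore good, and the induction is complete.

If $k_1<\dots<k_p$ are the values of an assignment, then $\lambda_{k_i}>\theta_i$, because the $p-i+1$ numbers $\lambda_{\pi(i)},\dots,\lambda_{\pi(p)}$ exceed $\theta_i$. Conversely, these inequalities make $i\mapsto k_i$ an assignment. Together with i), this gives the second statement of iv).

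*Part v).* Take the solution that iv) provides for $\pi_0$. Suppose $b_\lambda<q_\lambda$ at a critical time $T$. Then some active index $i$ has $\theta_i+2T=\lambda<\lambda_{\pi_0(i)}$. By the definition of $\pi_0$, every $k$ with $\lambda_k=\lambda$ equals $\pi_0(l)$ for some $l>i$. Since $\theta_l\ge\theta_i$, the $l$th Ritz value stops no later than $T$. The whole eigenspace is thus frozen after $T$, so $b_\lambda=m_\lambda$.

In all cases, then, $b_\lambda\ge\min(m_\lambda,q_\lambda)=c_\lambda$. Hence every $K_\lambda$ is zero, and this solution is the deflating one.

Let $k_1<\dots<k_p$ be the values of $\pi_0$, so that $\lambda_{k_i}>\theta_i$. If $k_i=k_{i-1}+1$, Eq. 15 holds for $i$. Otherwise the index $k_i-1$ is never used. Among the $p-i+1$ indices $l$ with $\pi_0(l)\ge k_i$ there is one with $l\le i$. It did not take the free index $k_i-1$, so $\lambda_{k_i-1}\le\theta_l\le\theta_i$. Again Eq. 15 holds. △

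**Corollary 4.4 (basins of attraction)** *Let $A$ have simple eigenvalues, with eigenvectors $v_1,\dots,v_n$, and let $0=k_0<k_1<\dots<k_p\le n$. Up to a null set of the Grassmann manifold, the regular subspaces whose deflating solution ends at $\mathrm{sp}(v_{k_1},\dots,v_{k_p})$ are those with*

$$\theta_i<\lambda_{k_i}\ \text{ for all }i,\qquad \theta_i>\lambda_{k_i-1}\ \text{ whenever }k_i>k_{i-1}+1.$$

*This basin has positive measure if and only if $k_1\ge2$. Exactly $\binom{n-1}{p}$ invariant subspaces therefore have basins of positive measure.*

**Proof** The inequalities restate Eq. 15. The end point is a Borel function of the initial subspace, since it is obtained by finitely many pointwise limits of continuous maps and intersections with eigenspaces. By the proof of Lemma 3.2, $Y\mapsto Y^TAY$ is a submersion on frames with regular span. Its fibres are right translates of the sets $M(\Theta_0)$. Theorem 4.3 v) and Fubini's theorem give the first claim.

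If $k_1=1$, the inequalities contradict Eq. 1. If $k_1\ge2$, then $i+1\le k_i\le n-p+i$, so any numbers $\theta_i\in(\lambda_{k_i-1},\lambda_{k_i})$ satisfy Eq. 1. Every nondecreasing sequence satisfying Eq. 1 is the sequence of Ritz values of some subspace (Fan & Pall, 1957). The inequalities thus define a nonempty open set. △

**Remark 4.5** Suppose that the eigenvalues are simple and the $\theta_i$ are distinct. For generic $Y_0$, take the solution given by iv) for $\pi(i)=n-p+i$. When the $i$th Ritz value arrives at $\lambda_k$, the vector $v_k$ is not yet frozen, and the limit has full type. So the $i$th Ritz vector visits, in ascending order, every $v_k$ with $\theta_i<\lambda_k\le\lambda_{n-p+i}$. The generic itinerary known on the sphere is thus run by all $p$ Ritz vectors at once. □

**Remark 4.6** By Eq. 1, no solution can go on without freezing beyond the time $\frac12\min_i(\lambda_{n-p+i}-\theta_i)$. By ii), this bound is attained from every regular initial subspace. □

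## 5 Conclusions

The phase portrait of the Rayleigh quotient flow extends from the sphere to every Grassmann manifold, for real symmetric matrices and regular initial subspaces, once deflation is admitted. Escape directions become partial isometries into spaces with a possibly indefinite form, and the inertia of that form decides when deflation is forced. Minimal deflation always ends at a dominant invariant subspace. Maximal deflation generically ends at an invariant subspace selected by the parking rule.

The exceptional initial subspaces have been described by their limits and, at the first singular time, by their dimension. Explicit equations for them, such as exist on the sphere, have not been obtained in general. The results concern the flow only, and no conclusion is drawn about the discrete iteration.

## References

Absil, P.-A., Mahony, R., & Sepulchre, R. 2002a. The continuous-time Rayleigh quotient flow on the Grassmann manifold. *Proceedings of MTNS 2002*, University of Notre Dame.

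Absil, P.-A., Mahony, R., Sepulchre, R., & Van Dooren, P. 2002b. A Grassmann–Rayleigh quotient iteration for computing invariant subspaces. *SIAM Review*, **44**(1), 57–73.

Absil, P.-A., Sepulchre, R., & Mahony, R. 2008. Continuous-time subspace flows related to the symmetric eigenproblem. *Pacific Journal of Optimization*, **4**(2), 179–194.

Chu, M. T. 1986. Curves on $S^{n-1}$ that lead to eigenvalues or their means of a matrix. *SIAM Journal on Algebraic and Discrete Methods*, **7**(3), 425–432.

Edelman, A., Arias, T. A., & Smith, S. T. 1998. The geometry of algorithms with orthogonality constraints. *SIAM Journal on Matrix Analysis and Applications*, **20**(2), 303–353.

Fan, K., & Pall, G. 1957. Imbedding conditions for Hermitian and normal matrices. *Canadian Journal of Mathematics*, **9**, 298–304.

Helmke, U., & Moore, J. B. 1994. *Optimization and Dynamical Systems.* London: Springer-Verlag.

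Huang, S.-Z., & Takáč, P. 2001. Convergence in gradient-like systems which are asymptotically autonomous and analytic. *Nonlinear Analysis*, **46**, 675–698.

Konheim, A. G., & Weiss, B. 1966. An occupancy discipline and applications. *SIAM Journal on Applied Mathematics*, **14**, 1266–1274.

Mahony, R., & Absil, P.-A. 2003. The continuous-time Rayleigh quotient flow on the sphere. *Linear Algebra and its Applications*, **368**, 343–357. Preprint, February 2001.

Parlett, B. N. 1998. *The Symmetric Eigenvalue Problem.* Philadelphia: SIAM.

Symes, W. W. 1982. The QR algorithm and scattering for the finite nonperiodic Toda lattice. *Physica D*, **4**, 275–280.
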